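# Approximate Kernel *k*-means: A Short Proof of the Clustering Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate kernel *k*-means confines the cluster centers to the span of $m$ points drawn at random from a data set of size $n$. The main guarantee for this method, due to Chitta, Jin, Havens and Jain, bounds the expected increase in clustering error by a trace of the matrix $[K^{-1}+\frac mn\operatorname{diag}(K)^{-1}]^{-1}$, where $K$ is the kernel matrix. We give a simpler proof. The two sides of the bound are maxima of the same concave quadratic, one under $m$ random constraints and the other under $m$ copies of a fixed penalty. By the Cauchy–Schwarz inequality, each constraint costs at least as much on average as one penalty. We also show that the spectral norm bound stated by the same authors fails for incoherent kernels, and we prove a corrected version by elementary means.

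## 1 Introduction

Kernel *k*-means can find clusters that are not linearly separable, but it needs the similarity of every pair of data points. For large data sets, the resulting $n\times n$ kernel matrix $K$ is too expensive to compute or store. The *approximate kernel k-means* (aKKm) algorithm of Chitta, Jin, Havens and Jain [1] samples $m\ll n$ points and looks for the centers in their span, so that $m$ columns of $K$ suffice.

The justification for aKKm is Theorem 1 of [1], which bounds the clustering error added by this restriction. Its proof is elementary, but it proceeds by calculation. The coefficients of a trial center are fixed before sampling, and the error is averaged using the pairwise moments of the sample. The average is then relaxed and minimized, and a matrix inversion identity turns the minimum into the stated bound.

In this paper, we work with the functions that *vanish* on the sample, instead of the centers that it spans. **Each sampled point is then a constraint, and the theorem follows by exchanging these constraints, one at a time, for their average penalty.** The argument needs no trial center, no pairwise moments and no inversion identity. It applies directly to sampling without replacement. It also explains the form of the bound: every sampled point adds $\frac1n\operatorname{diag}(K)^{-1}$ to $K^{-1}$.

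The proof is in Section 4.1. Section 4.2 and the appendix treat the second theorem of [1] and are not needed for the first.

## 2 Background

We review the related analyses and then fix the notation.

### 2.1 Sampling-based kernel approximation

Qu et al. [2, Lemma 2] bound the expected inverse of a random principal submatrix. Their lemma gives another route to the theorem of [1], but it rests on the same trial-vector argument, and the moment calculation and the inversion identity are still required. Later guarantees for kernel *k*-means with sampled columns [3], [4], [5] hold with high probability and rely on matrix concentration inequalities.

Two known ideas are close to our proof. Replacing random variables one at a time is Lindeberg's method [6]. Following the Nyström residual one sampled point at a time is the basis of the analysis of randomly pivoted Cholesky by Chen et al. [7], which iterates a concave and monotone map on positive semidefinite matrices. We follow a single scalar, in which a penalty stands in for the points not yet drawn.

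### 2.2 Kernel *k*-means

Let $x_1,\dots,x_n$ be the data points and $\kappa$ the kernel. Put $\phi_i=\kappa(x_i,\cdot)$ and $K_{ij}=\langle\phi_i,\phi_j\rangle$. Since the bound involves $K^{-1}$, we take $K$ to be invertible (see Remark 2 for the singular case). We write $|\cdot|$ for the norm of the reproducing kernel Hilbert space and for the Euclidean norm of a vector.

Let $\mathcal H_a=\operatorname{span}(\phi_1,\dots,\phi_n)$. A function $g=\sum_i w_i\phi_i$ has the values $g(x_i)=\langle g,\phi_i\rangle$, which form the vector $a=Kw$. Hence
$$
|g|^2=a^\top K^{-1}a,\qquad |g|^2\ge \frac{g(x_i)^2}{K_{ii}}\quad\text{for every } i, \tag{1}
$$
where the second relation is the Cauchy–Schwarz inequality.

A partition into $C$ nonempty clusters of sizes $n_1,\dots,n_C$ is described by its membership matrix $U\in\{0,1\}^{C\times n}$. The normalized matrix $\tilde U_{ki}=U_{ki}/\sqrt{n_k}$ has orthonormal rows. Kernel *k*-means minimizes $\sum_{k,i}U_{ki}|\phi_i-c_k|^2$ over $U$ and the centers $c_k\in\mathcal H_a$.

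## 3 Approximate Kernel *k*-means

The aKKm algorithm draws $\hat x_1,\dots,\hat x_m$ from the data, uniformly and without replacement. Let $\xi\in\{0,1\}^n$ be the indicator vector of the sample and $\mathcal H_b=\operatorname{span}(\phi_i:\xi_i=1)$. The clustering error of a partition is
$$
\mathcal L(U,\xi)=\min_{c_1,\dots,c_C\in\mathcal H_b}\ \sum_{k=1}^C\sum_{i=1}^nU_{ki}|\phi_i-c_k|^2 .
$$
In particular, $\mathcal L(U,\mathbf 1)$ is its error under ordinary kernel *k*-means.

Put $f_k=\sum_i\tilde U_{ki}\phi_i$. Expanding the squares gives
$$
\sum_iU_{ki}|\phi_i-c|^2=\sum_iU_{ki}K_{ii}-|f_k|^2+|f_k-\sqrt{n_k}\,c|^2 .
$$
Minimizing over $c$ and summing over $k$, we get $\mathcal L(U,\mathbf 1)=\operatorname{tr}K-\operatorname{tr}(\tilde UK\tilde U^\top)$ and
$$
\mathcal L(U,\xi)=\mathcal L(U,\mathbf 1)+\sum_{k=1}^C\operatorname{dist}(f_k,\mathcal H_b)^2. \tag{2}
$$

## 4 Analysis of Approximate Kernel *k*-means

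We begin with the bound on the clustering error, and then examine how the spectral norm error depends on $m$.

### 4.1 Clustering error

The main result is the following.

**Theorem 1** ([1, Theorem 1]). *Let $M=K^{-1}+\frac mn\operatorname{diag}(K)^{-1}$. For every membership matrix $U$,*
$$
\mathbb E\,\mathcal L(U,\xi)\le\mathcal L(U,\mathbf 1)+\operatorname{tr}\big(\tilde UM^{-1}\tilde U^\top\big).
$$

*Proof.* By (2), it suffices to show that $\mathbb E\operatorname{dist}(f,\mathcal H_b)^2\le u^\top M^{-1}u$ for $f=\sum_iu_i\phi_i$. For $0\le j\le m$, let $V_j$ be the space of functions in $\mathcal H_a$ that vanish at $\hat x_1,\dots,\hat x_j$, and define
$$
q(g)=\frac1n\sum_{i=1}^n\frac{g(x_i)^2}{K_{ii}},\qquad
J_j(g)=2\langle f,g\rangle-|g|^2-(m-j)\,q(g),\qquad
F_j=\max_{g\in V_j}J_j(g).
$$
Since $V_m$ is the orthogonal complement of $\mathcal H_b$ in $\mathcal H_a$, we have $F_m=\operatorname{dist}(f,\mathcal H_b)^2$. By (1), we have $F_0=\max_a\,(2u^\top a-a^\top Ma)=u^\top M^{-1}u$. So we need only show that $\mathbb EF_j\le\mathbb EF_{j-1}$.

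Condition on the first $j-1$ draws, and let $h$ maximize $J_j$ on $V_{j-1}$. The expansion of a quadratic about its maximizer has no linear term. Hence, for every $g\in V_j$,
$$
J_j(g)\ \le\ J_j(h)-|g-h|^2\ \le\ J_j(h)-\frac{h(\hat x_j)^2}{\kappa(\hat x_j,\hat x_j)}, \tag{3}
$$
where we used $q\ge0$, and then (1) together with $g(\hat x_j)=0$. The last fraction averages to $q(h)$ over all $n$ points. Since $h$ vanishes at the points already drawn, its average over the remaining points is at least $q(h)$. Therefore
$$
\mathbb E[F_j\mid\hat x_1,\dots,\hat x_{j-1}]\ \le\ J_j(h)-q(h)\ =\ J_{j-1}(h)\ \le\ F_{j-1}.\qquad\blacksquare
$$

**Remark 1 (independent sampling).** The algorithm of [1] draws exactly $m$ points, while the moment calculation in [1] treats the $\xi_i$ as independent with mean $m/n$. Our proof covers that model too. Use $n$ rounds, accepting $x_j$ in round $j$ with probability $m/n$, and let $V_j$ consist of the functions that vanish at the points accepted so far. Replace $(m-j)q$ by $q_{j+1}+\dots+q_n$, where $q_j(g)=\frac mn\,g(x_j)^2/K_{jj}$. The first and last maxima are as before, because $\sum_jq_j=mq$. If $x_j$ is rejected then $F_j=J_j(h)$, and if it is accepted then (3) holds with $x_j$ in place of $\hat x_j$. So the conditional mean of $F_j$ is at most $J_j(h)-q_j(h)=J_{j-1}(h)\le F_{j-1}$.

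**Remark 2 (singular kernels).** Invertibility was used only to evaluate $F_0$. If $K$ is singular with positive diagonal, $J_0$ is maximized at $g=\sum_iw_i\phi_i$ with $w=(I+\frac mn\operatorname{diag}(K)^{-1}K)^{-1}u$, and $F_0=u^\top Kw$. The theorem then holds with $M^{-1}$ read as $K(I+\frac mn\operatorname{diag}(K)^{-1}K)^{-1}$.

As in [1], the bound can be expressed through the eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $K$.

**Corollary 1.** *If $K_{ii}\le1$ for all $i$, then*
$$
\mathbb E\,\mathcal L(U,\xi)-\mathcal L(U,\mathbf 1)\le\sum_{i=1}^C\frac{\lambda_i}{1+m\lambda_i/n}\le\frac{Cn}m .
$$

*Proof.* We have $M^{-1}\preceq(K^{-1}+\frac mnI)^{-1}$. Since $\tilde U$ has orthonormal rows, $\operatorname{tr}(\tilde UM^{-1}\tilde U^\top)$ is at most the sum of the $C$ largest eigenvalues of the latter matrix. $\blacksquare$

Thus sampling adds at most $C/m$ to the expected error per data point.

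### 4.2 Parameter sensitivity

Let $K_B$ consist of the sampled columns of $K$, let $\hat K$ be the sampled principal submatrix, and put $R=K-K_B\hat K^{-1}K_B^\top$. Theorem 2 of [1] asserts that, with probability $1-\delta$,
$$
\|R\|_2\le\lambda_{C+1}\Big(1+8\tau\ln\frac2\delta\,\sqrt{\frac{Cn}m}\Big)
\quad\text{if}\quad m\ge\tau C\max\Big(C_1\ln p,\ C_2\ln\frac3\delta\Big). \tag{4}
$$
Here $\tau$ is a coherence parameter and $C_1,C_2$ are unspecified constants. The symbol $p$ is not defined there, and what follows holds for both $p=C$ and $p=n$.

As printed, $\tau$ is $n$ times the largest squared row norm of a matrix containing either all the eigenvectors of $K$ or the last $n-C$. Then $\tau\ge n-C$, and (4) is vacuously true with $C_2=2$, since its hypothesis forces $m>n$. The definition is attributed to Gittens [8], who uses the leading eigenvectors $Z_1=(z_1,\dots,z_C)$. Following [8], we write $b_1,\dots,b_n\in\mathbb R^C$ for the rows of $Z_1$ and set
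$$
\tau=\frac nC\max_i|b_i|^2\ \ge 1 .
$$

For $f=\sum_iu_i\phi_i$, the number $u^\top Ru=\operatorname{dist}(f,\mathcal H_b)^2$ is the maximum of $\langle f,g\rangle^2$ over $g\in V_m$ with $|g|\le1$. Maximizing over unit vectors $u$ gives
$$
\|R\|_2=\max\Big\{\sum_ig(x_i)^2:\ g\in V_m,\ |g|\le1\Big\}. \tag{5}
$$
The next proposition is a variant of the known lower bounds of order $n/m$ [9], [10].

**Proposition 1.** *With this definition of $\tau$, statement (4) is false for every choice of $C$, $\delta\in(0,1)$, $C_1$ and $C_2$.*

*Proof.* Let $n$ be a large power of $4$ and $m=\sqrt n$. Let $z_1,\dots,z_n$ be the columns of a Hadamard matrix divided by $\sqrt n$, and put $K=I+(n-1)Z_1Z_1^\top$. Then $\lambda_{C+1}=\tau=1$, so the hypothesis of (4) holds and its bound is $O(n^{1/4})$.

For any sample, let $a$ be $z_1$ with the sampled entries set to zero. Then $|a|^2=z_1^\top a=1-m/n$. Since $K^{-1}\preceq(1+\frac1n)I-z_1z_1^\top$, we get $a^\top K^{-1}a\le|a|^2(m+1)/n$. By (1) and (5), $\|R\|_2\ge n/(m+1)$, which is of order $n^{1/2}$. $\blacksquare$

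The same example applies if $\tau$ is defined without the factor $1/C$, or as $n$ times the largest squared entry of the eigenvector matrix. The statement becomes true once $\sqrt{n/m}$ is changed to $n/m$.

**Theorem 2.** *Let $C<n$, $\delta\in(0,1)$ and $\ell=\ln(9C/\delta)$. If $m\ge\frac43\tau C\ell$, then with probability at least $1-\delta$,*
$$
\|R\|_2\le\lambda_{C+1}\Big(1+2\ell\,\frac nm\Big).
$$

We have $\ell\le3\max(\ln C,\ln\frac3\delta)$ and $\ell\le(4+\log_2C)\ln\frac2\delta\le4\sqrt C\ln\frac2\delta$. So Theorem 2 yields the corrected form of (4) with $C_1=C_2=4$. Gittens [8] obtains a sharper bound, without the factor $\ell$, from the matrix Chernoff inequality. The proof in the appendix needs only the Markov and Cauchy–Schwarz inequalities.

## 5 Conclusions

We have derived the clustering error bound for approximate kernel *k*-means from one observation. Forcing a maximizer $h$ to vanish at a random data point costs at least $q(h)$ on average, while subtracting the penalty $q$ costs at most $q(h)$. Applying this $m$ times proves the theorem of [1] in full. The spectral norm bound of [1] cannot hold at the stated rate for incoherent kernels, but it has an elementary proof at the rate $n/m$.

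## Appendix: Proof of Theorem 2

Let $i_1,\dots,i_m$ be the sampled indices, $B_j=b_{i_j}b_{i_j}^\top$ and $G=\sum_jB_j$. As in [8], we first reduce the claim to a lower bound on $G$.

Take $g=\sum_iw_i\phi_i\in V_m$ with $|g|\le1$. Its vector of values is $a=K^{1/2}s$, where $s=K^{1/2}w$ has norm at most $1$. Write $a=Z_1y+z$ with $Z_1^\top z=0$, so that $|z|^2\le\lambda_{C+1}$. At each sampled index we have $b_i^\top y=-z_i$, and hence $y^\top Gy\le|z|^2$. If $G\succeq\gamma I$ with $\gamma>0$, it follows that
$$
|a|^2=|y|^2+|z|^2\le\lambda_{C+1}(1+1/\gamma).
$$
By (5), it remains to prove that $G\succeq\frac m{2\ell n}I$ with probability at least $1-\delta$.

We use a contraction of randomized Kaczmarz type [11], with the weights of Des Raj's estimator [12] to account for sampling without replacement. Put $\eta=2\ell/(3m)$ and
$$
A_j=\eta\Big((n-j+1)B_j+\sum_{l<j}B_l\Big).
$$
Since $\sum_ib_ib_i^\top=I$, $\|B_l\|_2\le\tau C/n$ and $\eta\tau C\le\frac12$, we have
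$$
\mathbb E[A_j\mid i_1,\dots,i_{j-1}]=\eta I,\qquad 0\preceq A_j\preceq\tfrac12I,\qquad\sum_jA_j\preceq2n\eta\,G .
$$
For a unit vector $y=y_0$, let $y_j=(I-A_j)y_{j-1}$, and write $y_m=Ty$. As $A_j^2\preceq\frac12A_j$,
$$
|y_j|^2\le|y_{j-1}|^2-\tfrac32\,y_{j-1}^\top A_jy_{j-1}. \tag{6}
$$
Taking expectations gives $\mathbb E|Ty|^2\le(1-\ell/m)^m\le e^{-\ell}$. Summing over an orthonormal basis gives $\mathbb E\|T\|_F^2\le Ce^{-\ell}=\delta/9$. By Markov's inequality, $\|T\|_2\le\frac13$ with probability at least $1-\delta$.

On this event, every unit vector $y$ satisfies
$$
\frac23\le y^\top(y-y_m)=\sum_jy^\top A_jy_{j-1}
\le\Big(\sum_jy^\top A_jy\Big)^{1/2}\Big(\sum_jy_{j-1}^\top A_jy_{j-1}\Big)^{1/2}
\le\Big(2n\eta\,y^\top Gy\cdot\frac23\Big)^{1/2},
$$
where the last step sums (6) over $j$. Thus $y^\top Gy\ge1/(3n\eta)=m/(2\ell n)$. $\blacksquare$
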